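# The Flow on the Domain of Attraction in Vector-field Guided Path Following

Claude

*Autonomous unpublished manuscript*

**Abstract.** The domain of attraction of a closed desired path under a guiding vector field is known to be an open solid torus, whichever surface functions describe the path. We ask which flows this solid torus can carry. Fix gains $k_1,k_2$ and a smooth closed path of length $L$ that is a regular zero set in an oriented Riemannian 3-manifold. Consider an exponentially stable limit cycle of a smooth three-dimensional system, with distinct Floquet multipliers $\mu_1,\mu_2$. We prove that some choice of surface functions reproduces its flow on the whole domain of attraction, up to smooth orbital equivalence, if and only if $\mu_1\mu_2>0$ and
$$\ln|\mu_1|\,\ln|\mu_2|\ \ge\ k_1k_2L^2+\theta(2\pi-\theta),\qquad \theta=|\arg\mu_1|\in[0,\pi].$$
We also settle the case of a double multiplier, and determine exactly how fast the linearized flow can wind around the path. In dimension $n\ge4$ we obtain a necessary inequality which, for distinct multipliers with positive product, is sufficient up to the factor $2(n-1)^2$.

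**Index Terms.** Path following, domain of attraction, Floquet multipliers, nonlinear systems

## I. Introduction

A guiding vector field is built from surface functions whose common zero set is the desired path. One of its terms moves the state along the level curves of these functions, and the other reduces the path-following error [1]–[3]. A given path has infinitely many such descriptions, so it is natural to ask how much the designer gains by choosing among them.

For the topology of the domain of attraction, nothing is gained. Yao, Lin, Anderson and Cao showed that the domain of attraction of a closed path in an $n$-manifold is homotopy equivalent to $\mathbb S^1$ [2], and then that it is homeomorphic to $\mathbb R^{n-1}\times\mathbb S^1$ [1]. By Wilson's theorem [4], as corrected in [5], it is diffeomorphic to a tubular neighborhood of the path. However, the same conclusions hold for every asymptotically stable limit cycle in an oriented manifold. They leave open whether guiding vector fields are special, or whether every exponentially stable limit cycle in such a manifold is a guiding vector field in other coordinates.

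Several studies bear on this question. Multipliers of a periodic orbit given as an intersection of hypersurfaces are expressed through a reduced linear system in [6], and are computed for a class of dissipative systems in [7]. Exponential convergence of three-dimensional guiding vector fields is proved in [3]. These works start from a vector field, whereas our question is the inverse one. The linear system that we meet is a time-varying gradient system. Such systems can produce any rotation, by Ballantine's factorization theorem [8], [9], which might suggest that there is no restriction. Here, however, the potential is always convex, and rotation has to be paid for with contraction.

In this paper, we solve the inverse problem in dimension three for every path, metric and pair of gains satisfying the standing assumption of Section II. Theorem 1 gives the exact trade-off between contraction and winding. Theorem 2 lists all flows that occur on the domain of attraction, up to smooth orbital equivalence. The path, the metric and the gains enter only through the number $k_1k_2L^2$. Theorem 3 treats higher dimensions, where the necessary and sufficient conditions differ by a constant factor. The link between the linear and nonlinear problems is Proposition 1: in every dimension, the higher-order terms of the surface functions can produce all resonant terms of the Poincaré map.

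Some of our tools are borrowed. The expression $\theta(2\pi-\theta)$ comes from the isoholonomic inequality for geometric phases [10], [11], which we use in higher dimensions. The extremals in dimension three are the known sub-Riemannian geodesics of $SL_2(\mathbb R)$ [12]. Proposition 2 adds a winding term to an estimate known for periodic Zakharov–Shabat operators [13, Proposition 1.3]. Extending a local conjugacy to a domain of attraction along the flow is a standard device; see, e.g., [14]. The longer proofs are placed in the appendix.

## II. Problem formulation

### A. Preliminaries

Smooth means $C^\infty$. We write $m=n-1\ge1$ and $J=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$. Positive definite and semidefinite matrices are real symmetric, and the norm of a matrix is its operator norm.

Let $X$ be a smooth vector field on an $n$-manifold with a periodic orbit. The *monodromy* of the orbit is the derivative of its Poincaré map, an invertible $m\times m$ matrix defined up to similarity. Its eigenvalues $\mu_1,\dots,\mu_m$ are the *multipliers*. We put
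$$a_i=-\ln|\mu_i|,\qquad \theta_i=|\arg\mu_i|\in[0,\pi].$$
If all $a_i>0$, we call $X$, together with this orbit, a *stable cycle*. Its *domain of attraction* is the set of points whose trajectories converge to the orbit. Two stable cycles are *equivalent* if a diffeomorphism between their domains of attraction carries one vector field to the other multiplied by a positive function. Equivalent cycles have similar monodromies.

We use two classical facts.

**(F1)** Two germs of smooth diffeomorphisms at hyperbolic fixed points are smoothly conjugate if their Taylor series are formally conjugate (the Sternberg–Chen theorem [15], [16, Section 6.6]).

**(F2)** Consider a planar linear system with integrable periodic coefficients. The angle swept by a nonzero solution in $N$ periods, divided by $N$, has a limit $\vartheta\in\mathbb R$, which we call the *twist*. It is the rotation number of the lifted action on directions [16, Section 11.1]. It is independent of the solution, and it is continuous under uniform convergence of the fundamental matrix over one period. The eigenvalues of the monodromy have arguments $\pm\vartheta$ modulo $2\pi$. If the monodromy is a rotation, then $\vartheta$ is congruent to its angle.

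### B. The guiding vector field

Let $\mathcal M$ be a smooth oriented Riemannian $n$-manifold, and let the desired path $\mathcal P\subseteq\mathcal M$ be a smoothly embedded circle of length $L$. A *defining map* is a smooth map $e=(e_1,\dots,e_m)^\top:\mathcal M\to\mathbb R^m$ that has $0$ as a regular value and satisfies $e^{-1}(0)=\mathcal P$. Its components are the surface functions.

Given positive gains $K=\operatorname{diag}(k_1,\dots,k_m)$, the guiding vector field of [1], [2] is
$$\chi_e=\bot_e-\sum_{i=1}^m k_ie_i\operatorname{grad}e_i. \tag{1}$$
Here $\bot_e$ is determined by $df(\bot_e)\,\mathrm{vol}=de_1\wedge\dots\wedge de_m\wedge df$ for all smooth functions $f$. It is orthogonal to every $\operatorname{grad}e_i$, and its squared norm is the Gram determinant of these gradients.

### C. Assumption and problem statement

**Assumption 1.** The manifold, the metric, the path and the gains are fixed, and $\mathcal P$ has at least one defining map.

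**Definition 1.** A stable cycle on an $n$-manifold is *realizable* if it is equivalent to $\chi_e$, with the orbit $\mathcal P$, for some defining map $e$.

The problem is to determine the realizable stable cycles.

## III. Characterization of the flow on the domain of attraction

The argument has three stages. The first (Lemma 1 and Proposition 1) reduces realizability to a question about periodic linear systems. The second (Lemmas 2–4, Proposition 2 and Theorem 1) studies these systems for $n=3$ through a variational problem. The third (Theorems 2 and 3) gives the classification and its counterpart in higher dimensions.

### A. Reduction to a linear system

Let $e$ be a defining map and put $x=K^{1/2}e$. Let $s\in\mathbb R/L\mathbb Z$ be arc length on $\mathcal P$ in the direction of $\bot_e$, extended to a neighborhood by a smooth retraction. As in [1, Corollary 1], $(x,s)$ identifies a neighborhood of $\mathcal P$ with the product of a ball and a circle.

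Put $H_{ij}=\langle\operatorname{grad}x_i,\operatorname{grad}x_j\rangle$ and $v=ds(\chi_e)$. Then (1) gives $\dot x=-Hx$ and $\dot s=v$, and on $\mathcal P$ we have $v=\sqrt{\det H/\det K}>0$. Near $\mathcal P$, the trajectories therefore solve
$$\frac{dx}{ds}=f(x,s):=-\frac{H(x,s)}{v(x,s)}\,x. \tag{2}$$
The linearization of (2) is
$$\frac{dx}{ds}=-A(s)x,\qquad A(s)=\sqrt{\frac{\det K}{\det H(0,s)}}\;H(0,s). \tag{3}$$
Let $\Phi(s)$ be the fundamental matrix of (3) with $\Phi(0)=I$. The monodromy is $\Phi:=\Phi(L)$. Since $A(s)$ is positive definite, $\|\Phi\|<1$, so $\chi_e$ is a stable cycle. Also, $\det\Phi>0$.

**Lemma 1.** *If $n\ne3$, every smooth $L$-periodic positive definite $A(s)$ arises in (3) from some defining map. If $n=3$, such an $A(s)$ arises if and only if $\det A(s)\equiv k_1k_2$.*

*Proof.* For $m=2$, (3) gives $\det A=\det K$. Conversely, given $A$, the matrix $H=cA$ satisfies (3) if $c(s)^{1-m/2}=\sqrt{\det A/\det K}$. This equation has a smooth positive solution when $m\ne2$. When $m=2$ and $\det A=\det K$, take $c=1$.

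Let $e^0$ be any defining map, with corresponding $x^0$ and $H^0$. The positive definite matrices form a convex set, so $H^{1/2}$ and $(H^0)^{-1/2}$ extend from $\mathcal P$ to smooth positive definite matrix functions $C_1$ and $C_2$ on $\mathcal M$. Put $x=C_1C_2x^0$. Then $e=K^{-1/2}x$ is a defining map, and the Gram matrix of $x$ on $\mathcal P$ is $H$. The direction of travel is unchanged because $\det(C_1C_2)>0$. ∎

When the multipliers are resonant, the monodromy does not determine the equivalence class of a stable cycle. The next result shows that the additional invariants impose no further restriction.

**Proposition 1.** *Let $e$ be a defining map, and let $X$ be a stable cycle whose monodromy is similar to that of $\chi_e$. Then $X$ is equivalent to $\chi_{\hat e}$ for some defining map $\hat e$. One can require that $d\hat e=de$ on $\mathcal P$, and that $\hat e=e$ outside any prescribed neighborhood of $\mathcal P$.*

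The proof is in Appendix A. It uses perturbations of $e$ that are triangular with respect to the slow subspaces of $\Phi$. These have zero divergence, and positivity of $A$ shows that they reach all resonant terms. Together with Lemma 1, the proposition settles the case of surfaces.

**Corollary 1.** *For $n=2$, a stable cycle is realizable if and only if its multiplier is positive.*

### B. Contraction and twist in dimension three

In this subsection $n=3$. Define
$$\kappa^2=k_1k_2L^2,\qquad \Lambda(\vartheta)=|\vartheta|\left(2\pi\left\lceil |\vartheta|/\pi\right\rceil-|\vartheta|\right). \tag{4}$$
The function $\Lambda$ is increasing and left-continuous in $|\vartheta|$, hence lower semicontinuous. It satisfies $\Lambda(\vartheta)\ge\vartheta^2$, with equality on $\pi\mathbb Z$. On $[0,\pi]$ it equals $\vartheta(2\pi-\vartheta)$, and at $\pi$ it jumps from $\pi^2$ to $3\pi^2$.

Only the traceless part of $A$ turns the solutions of (3). Let $\mathcal Q$ be the Hilbert space of 1-periodic, locally square-integrable functions with values in the traceless symmetric $2\times2$ matrices. Such a matrix $Q$ satisfies $QJ=-JQ$ and $Q^2=\|Q\|^2I$. For $Q\in\mathcal Q$, define
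$$\Psi_Q'=-Q\Psi_Q,\quad \Psi_Q(0)=I,\qquad E(Q)=\int_0^1\|Q\|^2dt.$$
Let $\vartheta(Q)$ be the twist of this system. Let $\exp(\pm b(Q))$, with $b(Q)\ge0$, be the moduli of the eigenvalues of $\Psi_Q(1)\in SL_2(\mathbb R)$.

We say that $Q$ is *uniformly rotating with parameters* $(\omega,\ell)$ if
$$Q(t)=\exp(\omega tJ)\,Q_0\exp(-\omega tJ),\qquad \omega\in\pi\mathbb Z,\quad \|Q_0\|=\ell.$$

**Lemma 2.** *For such a $Q$, we have $\Psi_Q(1)=\cos\omega\,\exp(-B)$, where $B=\omega J+Q_0$ satisfies $B^2=(\ell^2-\omega^2)I$. Moreover:*

*(i) if $\ell\ge|\omega|$, then $\vartheta(Q)=\omega$ and $b(Q)^2=\ell^2-\omega^2$;*

*(ii) if $\ell<|\omega|$, then $\vartheta(Q)=\omega-\operatorname{sgn}(\omega)\sqrt{\omega^2-\ell^2}$ and $b(Q)=0$.*

*Proof.* Differentiation shows that $\Psi_Q(t)=\exp(\omega tJ)\exp(-tB)$. The formula for $B^2$ follows from $Q_0J=-JQ_0$. In case (i), $B$ has a real eigenvector, and the corresponding solution turns at the rate $\omega$. In case (ii), the nonzero solutions of $y'=-By$ run around ellipses with angular frequency $\sqrt{\omega^2-\ell^2}$. Their angular velocity differs from $-\omega$ by at most $\ell$, so it has the sign of $-\omega$. ∎

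**Lemma 3.** *If $Q\in\mathcal Q$ is nonzero, there are smooth $Q_1,Q_2,Q_3\in\mathcal Q$ such that $c\mapsto\Psi_{Q+\sum c_iQ_i}(1)$ is a local diffeomorphism at $0$ from $\mathbb R^3$ to $SL_2(\mathbb R)$.*

**Proposition 2.** *Every $Q\in\mathcal Q$ satisfies*
$$E(Q)\ \ge\ b(Q)^2+\Lambda(\vartheta(Q)). \tag{5}$$
*If $\Psi_Q(1)=-I$, then $E(Q)\ge3\pi^2$.*

Both results are proved in Appendix B. The main point is that the minimizers of $E$ are uniformly rotating. To return from $Q$ to surface functions, put
$$\alpha(Q)=\int_0^1\sqrt{\kappa^2+\|Q\|^2}\,dt.$$

**Lemma 4.** *Let $Q\in\mathcal Q$ be smooth and let $a\ge\alpha(Q)$. Then there is a defining map for which (3) has monodromy $\exp(-a)\Psi_Q(1)$ and twist $\vartheta(Q)$.*

*Proof.* If $a=\alpha(Q)$, apply Lemma 1 to
$$A(Lt)=L^{-1}\Big(\sqrt{\kappa^2+\|Q(t)\|^2}\,I+Q(t)\Big),$$
which is positive definite with determinant $k_1k_2$.

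It remains to increase $\alpha$ while preserving the endpoint and the twist. If $Q\ne0$, put $Q^c=\sigma'\cdot(Q\circ\sigma)$, where $\sigma(t)=t+c\sin2\pi t$ and $c\ge0$. Then $\Psi_{Q^c}=\Psi_Q\circ\sigma$, so both are preserved. The number $\alpha(Q^c)$ is continuous in $c$ and is at least $\int_0^c\|Q\|dt$, which tends to infinity. If $Q=0$, use $Q^c=c\cos(2\pi t)\operatorname{diag}(1,-1)$ instead. ∎

By (F2), the multipliers of $\chi_e$ are $\exp(-a_1+\mathrm i\vartheta)$ and $\exp(-a_2-\mathrm i\vartheta)$, where $\vartheta$ is the twist of (3). In particular, $a_1=a_2$ unless $\vartheta\in\pi\mathbb Z$.

**Theorem 1.** *Let $n=3$. Let $a_1,a_2>0$ and $\vartheta\in\mathbb R$, with $a_1=a_2$ unless $\vartheta\in\pi\mathbb Z$. Some defining map produces the triple $(a_1,a_2,\vartheta)$ if and only if*
$$a_1a_2\ \ge\ k_1k_2L^2+\Lambda(\vartheta). \tag{6}$$

*Proof.* Put $a=(a_1+a_2)/2$ and $b=|a_1-a_2|/2$, so that $a_1a_2=a^2-b^2$.

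Suppose that a defining map produces the triple. Reparametrize one period of (3) by $t\in[0,1]$ so that the coefficient matrix has constant trace. By Liouville's formula, this matrix is $aI+Q(t)$ with $Q\in\mathcal Q$. Then $\Phi=\exp(-a)\Psi_Q(1)$, $b(Q)=b$ and $\vartheta(Q)=\vartheta$. The integral of $\sqrt{\det A}$ over one period is invariant under reparametrization, and it equals $\kappa$ by Lemma 1. Hence, by the Cauchy–Schwarz inequality,
$$\kappa^2=\Big(\int_0^1\sqrt{a^2-\|Q\|^2}\,dt\Big)^2\le a^2-E(Q). \tag{7}$$
Now (5) gives (6).

Conversely, assume (6). Let $Q$ be uniformly rotating with
$$\omega=\operatorname{sgn}(\vartheta)\,\pi\lceil|\vartheta|/\pi\rceil,\qquad \ell^2=b^2+\Lambda(\vartheta).$$
Lemma 2 gives $b(Q)=b$ and $\vartheta(Q)=\vartheta$. By (6), $\alpha(Q)=\sqrt{\kappa^2+\ell^2}\le a$, so Lemma 4 applies. ∎

**Corollary 2.** *Let $n=3$, and suppose that $\chi_e$ has non-real multipliers $\exp(-a\pm\mathrm i\vartheta)$, where $\vartheta$ is the twist. Then the damping ratio $a/\sqrt{a^2+\vartheta^2}$ exceeds $1/\sqrt2$. This constant is the best possible for every path, metric and pair of gains.*

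*Proof.* By (6), $a^2>\vartheta^2$. For sharpness, take equality in (6) with $\vartheta=j\pi-1$ and let the integer $j$ tend to infinity. ∎

*Remark 1.* In $\mathbb R^3$, the map $e/\|e\|$ has degree $\pm1$ on a meridian of $\mathcal P$. The winding number of $e$ along a closed curve in $\mathbb R^3\setminus\mathcal P$ is therefore, up to sign, the linking number of the curve with $\mathcal P$. Thus $|\vartheta|/2\pi$ counts turns around the path per lap in a way that does not depend on the error coordinates.

*Example 1.* Let $\mathcal P$ be the unit circle in the plane $\xi_3=0$ of Euclidean $\mathbb R^3$, and let $k_1=k_2=k$. With $r^2=\xi_1^2+\xi_2^2$, consider the polynomial map
$$e=\begin{bmatrix}1+r^2+\xi_1&\xi_2\\ \xi_2&1+r^2-\xi_1\end{bmatrix}\begin{bmatrix}(r^2-1)/2\\ \xi_3\end{bmatrix}.$$
The square matrix $C$ has eigenvalues $1+r^2\pm r>0$, so $e$ is a defining map. On $\mathcal P$ we have $A=kC^2/3$. In the variable $t=s/2\pi$, the coefficient matrix is $(10\pi k/3)I+Q$, where $Q$ is uniformly rotating with $|\omega|=\pi$ and $\ell=8\pi k/3$.

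Equality therefore holds in (6) for every $k$. For $k<3/8$ the multipliers are non-real. For $k>3/8$ they are negative and distinct, so the slow direction sweeps out a Möbius band along the circle.

### C. Realizable stable cycles

We can now list the flows on the domain of attraction.

**Theorem 2.** *Let $n=3$, and let $X$ be a stable cycle with monodromy $\Phi_X$. Then $X$ is realizable if and only if $\det\Phi_X>0$ and the applicable condition below holds.*

*(i) If $\Phi_X$ is a negative multiple of $I$: $\ a_1a_2\ge k_1k_2L^2+3\pi^2$.*

*(ii) If $\Phi_X$ is similar to a $2\times2$ Jordan block with a positive eigenvalue: $\ a_1a_2>k_1k_2L^2$.*

*(iii) In all other cases, with $\theta=\theta_1=\theta_2$: $\ a_1a_2\ge k_1k_2L^2+\theta(2\pi-\theta)$.*

*Proof.* By Proposition 1, $X$ is realizable exactly when $\Phi_X$ is similar to the monodromy of some $\chi_e$.

Suppose that this is so. Then $\det\Phi_X>0$. By (F2), $|\vartheta|\ge\theta$, so (6) gives the inequality in (iii). In cases (i) and (ii), we have $a_1a_2=a^2$ in (7). In case (i), $\Psi_Q(1)=-I$, so $E(Q)\ge3\pi^2$. In case (ii), $Q\ne0$, so $E(Q)>0$. This proves necessity.

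For sufficiency, first let the multipliers be distinct. They then determine the similarity class, and Theorem 1 applies with $\vartheta=\theta$. For a double multiplier $\pm\exp(-a)$, we apply Lemma 4 with the following choices of $Q$.

- For a positive scalar matrix, take $Q=0$.
- For a negative Jordan block, take $(\omega,\ell)=(\pi,\pi)$ in Lemma 2. Then $B\ne0$, $B^2=0$ and $\Psi_Q(1)=-I+B$.
- For a negative scalar matrix, take $(\omega,\ell)=(2\pi,\sqrt3\,\pi)$. Then $B^2=-\pi^2I$ and $\Psi_Q(1)=-I$.
- For a positive Jordan block, we have $a>\kappa$. For small $c>0$, the function $c\cos(2\pi t)\operatorname{diag}(1,-1)$ has $\alpha<a$ and endpoint $I$. Lemma 3 gives a nearby smooth $Q$ with $\alpha(Q)<a$ whose endpoint is a nontrivial unipotent matrix.

In each case the assumed inequality gives $\alpha(Q)\le a$. ∎

For $n\ge4$, Lemma 1 shows that the gains and the length impose no restriction, but rotation still requires contraction. Write $\tau=a_1+\dots+a_m$.

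**Theorem 3.** *Let $n\ge4$.*

*(i) The multipliers of every $\chi_e$ have positive product and satisfy*
$$a_i(\tau-a_i)>\theta_i(2\pi-\theta_i),\qquad i=1,\dots,m. \tag{8}$$
*For each prescribed $\theta_i\in(0,\pi]$, the ratio of the two sides can be arbitrarily close to $1$.*

*(ii) Let $\mu_1,\dots,\mu_m$ be a list that is invariant under complex conjugation, has positive product and satisfies $0<|\mu_i|<1$. If*
$$a_i(\tau-a_i)\ge2m^2\,\theta_i(2\pi-\theta_i),\qquad i=1,\dots,m, \tag{9}$$
*then it is the list of multipliers of some $\chi_e$. If, in addition, the $\mu_i$ are distinct, every stable cycle with these multipliers is realizable.*

The proof is in Appendix C. In part (ii), the most strongly contracted direction is used to turn all the others. In particular, for $n\ge4$ every point of the punctured open unit disk is a multiplier of some $\chi_e$. For $n=3$, by contrast, non-real multipliers must satisfy $|\mu|<\exp\big(-\sqrt{\theta(2\pi-\theta)}\big)$.

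*Counterexample 1.* For $n\ge3$, consider the system
$$\dot z=(-1+\mathrm i)z,\qquad \dot w=-w/n,\qquad \dot s=1$$
on $\mathbb C\times\mathbb R^{n-3}\times\mathbb R/\mathbb Z$. The orbit $z=0$, $w=0$ is exponentially stable, and its domain of attraction is all of $\mathbb R^{n-1}\times\mathbb S^1$. However, $a_1=\theta_1=1$ and $a_1(\tau-a_1)<2<2\pi-1$. By Theorems 2 and 3, no choice of manifold, metric, path, gains and surface functions realizes this flow.

## IV. Conclusion and future work

The surface functions of a closed path do not affect the homeomorphism type of its domain of attraction, but they do affect the flow on it. We have shown that the monodromy is the only obstruction to prescribing this flow up to smooth orbital equivalence, and we have computed the obstruction exactly in dimensions two and three. For $n\ge4$, the exact set of monodromies is not determined here: a factor $2(n-1)^2$ separates (8) from (9), and Jordan structures are not treated. Our constructions also use smooth cutoff functions. Whether polynomial surface functions realize the same flows for algebraic paths is left for future work.

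## Appendix

### A. Proof of Proposition 1

For $d\ge2$, let $\mathcal H_d$ be the space of homogeneous polynomial maps $\mathbb R^m\to\mathbb R^m$ of degree $d$. Write $O_d$ for a smooth term that is $O(\|x\|^d)$. On $\mathcal H_d$, define the linear operators
$$(T_Ah)(x)=\big(Dh(x)A+A\,Dh(x)^\top-\operatorname{div}h(x)\,A\big)x,\qquad \operatorname{Ad}h=\Phi^{-1}\,h\circ\Phi.$$
Let $F$ be the Poincaré map of (2) on the section $s=0$.

**Step 1 (Compute the effect of a perturbation).** Let $h\in\mathcal H_d$, and let $\rho$ be a smooth function on $\mathbb R/L\mathbb Z$. Put
$$y=x+\eta(x)\rho(s)h(x),\qquad \hat e=K^{-1/2}y,$$
where $\eta$ is a cutoff function equal to $1$ near $0$. If the support of $\eta$ is small enough, then $\|y-x\|\le\|x\|/2$. Thus $\hat e$, extended by $e$, is a defining map. It has the same differential as $e$ on $\mathcal P$, so it has the same $A(s)$.

Since $2d-2\ge d$, the Gram matrix of $y$ near $\mathcal P$ is
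$$\hat H=H+\rho\,(Dh\,H+H\,Dh^\top)+O_d.$$
The definition of $\bot_e$ gives $ds(\bot_{\hat e})=\det(I+\rho Dh)\,ds(\bot_e)$, and $ds(\bot_e)=v+O_1$. The second term of (1) is $-\frac12\operatorname{grad}\|x\|^2$, and it changes by $O_d$. Hence
$$\hat v=(1+\rho\operatorname{div}h)\,v+O_d.$$
Using $y=x+O_d$, equation (2) for $\hat e$ becomes
$$\frac{dy}{ds}=f(y,s)-\rho(s)\,(T_{A(s)}h)(y)+O_{d+1}.$$
By variation of constants, the new Poincaré map, in the coordinate $y$, is
$$\hat F=F-\Phi\,W_\rho h+O_{d+1}, \tag{10}$$
where
$$(W_\rho h)(y)=\int_0^L\rho(s)\,\Phi(s)^{-1}(T_{A(s)}h)(\Phi(s)y)\,ds.$$
If $\rho\ge0$ has integral one and is supported in $(0,\epsilon)$, then $W_\rho\to T_{A(0)}$ as $\epsilon\to0$.

**Step 2 (Split off terms that a coordinate change removes).** Suppose that the multipliers have $r$ different moduli. Let $\mathcal F_i$ be the sum of the real generalized eigenspaces of $\Phi$ for the $i$ largest moduli, so that $0=\mathcal F_0\subset\dots\subset\mathcal F_r=\mathbb R^m$. Let $h_i$ denote the orthogonal projection of $h$ onto $\mathcal F_i\cap\mathcal F_{i-1}^\perp$. Define
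$$\begin{aligned}\mathcal N&=\{h\in\mathcal H_d: h_i\text{ vanishes on }\mathcal F_{i-1}\text{ for all }i\},\\ \mathcal R&=\{h\in\mathcal H_d: h_i(x)\text{ depends only on the orthogonal projection of }x\text{ onto }\mathcal F_{i-1}\text{ for all }i\}.\end{aligned}$$
Then $\mathcal H_d=\mathcal R\oplus\mathcal N$. The space $\mathcal N$ consists of the maps that send every $\mathcal F_i$ into itself, so it is invariant under $\operatorname{Ad}$.

Choose a complex Jordan basis $u_1,\dots,u_m$ of $\Phi$, with coordinates $z$. The complexification of $\mathcal N$ is spanned by the maps $z^\gamma u_l$, $|\gamma|=d$, in which $z^\gamma$ contains a variable $z_q$ with $|\mu_q|\le|\mu_l|$. The eigenvalues of $\operatorname{Ad}$ on $\mathcal N$ are the corresponding numbers $\mu^\gamma/\mu_l$. They have modulus less than one because $d\ge2$. Hence $\operatorname{Ad}-I$ is invertible on $\mathcal N$.

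The same formula for the eigenvalues gives an integer $N$, depending only on $\Phi$, such that $\operatorname{Ad}-I$ is invertible on all of $\mathcal H_d$ for $d>N$.

**Step 3 (Reach the remaining terms).** Let $A$ be positive definite. We claim that $h\in\mathcal R$ and $T_Ah\in\mathcal N$ imply $h=0$.

Otherwise, let $i$ be the least index with $h_i\ne0$. Then $i\ge2$, since $h_1$ is constant and homogeneous. The matrix $Dh$ is strictly block triangular, so $\operatorname{div}h=0$. The values of $h$ lie in $\mathcal F_{i-1}^\perp$, so $Dh(x)^\top x=0$ for $x\in\mathcal F_{i-1}$. For such $x$, it follows that
$$0=(T_Ah)_i(x)=Dh_i(x)Ax=Dh_i(x)\tilde Ax,$$
where $\tilde A$ is the compression of $A$ to $\mathcal F_{i-1}$. Thus $h_i$ is constant along the solutions of $\dot x=-\tilde Ax$. These tend to $0$ because $\tilde A$ is positive definite. Hence $h_i$ vanishes on $\mathcal F_{i-1}$, and therefore everywhere. This contradiction proves the claim.

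By counting dimensions, $T_{A(0)}$ induces an isomorphism $\mathcal R\to\mathcal H_d/\mathcal N$. So does $W_\rho$ for a sufficiently concentrated $\rho$. With Step 2, this gives
$$\mathcal H_d=W_\rho(\mathcal R)+(\operatorname{Ad}-I)(\mathcal N). \tag{11}$$

**Step 4 (Conjugate the Poincaré maps).** Let $F_X$ be the Poincaré map of $X$, in coordinates in which its linear part is $\Phi$. Suppose inductively that $F-F_X=\Phi w+O_{d+1}$ with $w\in\mathcal H_d$. By (11), we can write $w=W_\rho h+(\operatorname{Ad}-I)\psi$ with $h,\psi\in\mathcal H_d$. For $d>N$, we take $h=0$.

Modify the defining map as in Step 1, and replace $F_X$ by
$$(\mathrm{id}+\psi)\circ F_X\circ(\mathrm{id}+\psi)^{-1}=F_X+\Phi(\operatorname{Ad}-I)\psi+O_{d+1}.$$
By (10), the two new maps agree through order $d$. The defining map is modified only finitely many times; let $\hat e$ be the result. Its Poincaré map $\hat F$ is formally conjugate to $F_X$. By (F1), there is a local diffeomorphism $\varphi$ with $\varphi\circ F_X=\hat F\circ\varphi$.

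**Step 5 (Extend to the domains of attraction).** Near each of the two orbits, take a phase coordinate with values in $\mathbb R/\mathbb Z$ that increases along trajectories and whose zero set is the section. Multiply each vector field by a positive function so that it is complete and its phase has derivative $1$ near the orbit. This changes neither the Poincaré maps nor the domains of attraction.

Let $\phi^t$ be the resulting flow of $X$. Let $\mathcal U$ be a small open neighborhood of the fixed point in the section, with $F_X(\mathcal U)\subseteq\mathcal U$. The map $(t,p)\mapsto\phi^t(p)$ is a local diffeomorphism from $\mathbb R\times\mathcal U$ onto the domain of attraction. Forward trajectories from $\mathcal U$ stay where the phase has derivative $1$. Hence $(t,p)$ and $(t',p')$, with $t\ge t'$, have the same image exactly when $t-t'$ is an integer and $p'=F_X^{\,t-t'}(p)$.

The same description holds for $\chi_{\hat e}$, with $\varphi(\mathcal U)$ and $\hat F$. Therefore $\mathrm{id}\times\varphi$ descends to a diffeomorphism between the domains of attraction that conjugates the rescaled flows. ∎

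### B. Proofs of Lemma 3 and Proposition 2

Write $\Psi=\Psi_Q$. The endpoint $\Psi_Q(1)$ depends smoothly on $Q\in\mathcal Q$, with derivative
$$\delta\Psi(1)=-\Psi(1)\int_0^1\Psi^{-1}\,\delta Q\,\Psi\,dt.$$
For a traceless matrix $Z_0$, write $Z(t)=\Psi Z_0\Psi^{-1}=\beta(t)J+S(t)$, with $S$ traceless and symmetric. Then
$$\operatorname{tr}\big(Z_0\Psi(1)^{-1}\delta\Psi(1)\big)=-\int_0^1\operatorname{tr}(S\,\delta Q)\,dt. \tag{12}$$
The skew and symmetric parts of $Z'=ZQ-QZ$ are
$$\beta'J=SQ-QS,\qquad S'=2\beta JQ. \tag{13}$$
If $S\equiv0$, then (13) shows that $\beta$ is constant and $\beta Q=0$. Consequently,
$$Q\ne0\ \text{ and }\ Z_0\ne0\quad\Longrightarrow\quad S\not\equiv0. \tag{14}$$

*Proof of Lemma 3.* Smooth variations are dense in $\mathcal Q$, and the trace form is nondegenerate on traceless matrices. By (12) and (14), the derivative of the endpoint, restricted to smooth variations, is surjective. Choose three such variations whose images form a basis, and apply the inverse function theorem. ∎

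*Proof of Proposition 2.* Put $\Delta(Q)=\operatorname{tr}\Psi_Q(1)$. This number determines $b(Q)$. In Steps 1–3 we assume $|\Delta(Q)|\ne2$.

**Step 1 (Pass to a minimizer).** If $Q_j$ converges weakly in $\mathcal Q$, then the $\Psi_{Q_j}$ are bounded and equicontinuous on $[0,1]$. By the Arzelà–Ascoli theorem and the integral equation, they converge uniformly to the fundamental matrix of the limit. Thus $\Delta$ and $\vartheta$ are weakly sequentially continuous, and $E$ attains its minimum among the elements with the given $\Delta$ and $\vartheta$. It suffices to prove (5) for such a minimizer $Q$.

By (F2), the value of $\Delta$ confines $\vartheta$ to a discrete set. Hence $Q$ is a local minimizer under the constraint on $\Delta$ alone.

**Step 2 (Identify the minimizer).** Let $Z_0$ be the traceless part of $\Psi(1)$. Both $Q$ and $Z_0$ are nonzero because $|\Delta|\ne2$. Since $\Psi(1)^{-1}\delta\Psi(1)$ is traceless, the left side of (12) is $\delta\Delta$. By (14), the constraint is regular. The Lagrange multiplier rule gives $Q=\lambda S$ for a constant $\lambda\ne0$.

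Now (13) shows that $\beta$ is constant and that $Q'=2\omega JQ$, with $\omega=\lambda\beta$. Therefore
$$Q(t)=\exp(2\omega tJ)Q(0)=\exp(\omega tJ)Q(0)\exp(-\omega tJ).$$
Since $Z_0$ commutes with $\Psi(1)$, we have $Z(1)=Z(0)$. It follows that $Q(1)=Q(0)\ne0$, so $\omega\in\pi\mathbb Z$. Thus $Q$ is uniformly rotating, with parameters $(\omega,\ell)$ and $E(Q)=\ell^2$.

**Step 3 (Evaluate the minimum).** In case (i) of Lemma 2, $\ell^2=b^2+\vartheta^2=b^2+\Lambda(\vartheta)$. In case (ii), $b=0$ and $|\omega|>|\vartheta|$, so $|\omega|\ge\pi\lceil|\vartheta|/\pi\rceil$. Then
$$\ell^2=|\vartheta|(2|\omega|-|\vartheta|)\ge\Lambda(\vartheta).$$

**Step 4 (Treat a double eigenvalue).** Let $|\Delta(Q)|=2$, so that $b(Q)=0$. The case $Q=0$ is trivial. Otherwise, Lemma 3 gives $Q_j\to Q$ with $|\Delta(Q_j)|\ne2$. Then (5) follows from the continuity of $E$ and $\vartheta$ and the lower semicontinuity of $\Lambda$.

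Finally, let $\Psi_Q(1)=-I$. Then $Q\ne0$, and $\vartheta(Q)$ is an odd multiple of $\pi$. By Lemma 3, choose $Q_j\to Q$ with $\Psi_{Q_j}(1)=-\exp(\epsilon_jJ)$, where the nonzero numbers $\epsilon_j\to0$ have the sign of $\vartheta(Q)$. By (F2), $|\vartheta(Q_j)|=|\vartheta(Q)|+|\epsilon_j|>\pi$ for large $j$. Hence $E(Q_j)\ge3\pi^2$, and the same bound holds for $Q$. ∎

### C. Proof of Theorem 3

**Step 1 (Prove (8)).** Reparametrize (3) so that the period is $1$ and $\operatorname{tr}A\equiv\tau$. Fix $i$, and write $a=a_i$ and $\theta=\theta_i$. There is a nonzero complex solution with $x(1)=\exp(-a+\mathrm i\theta)x(0)$. Put $u=x/\|x\|$ and $p=u^*Au$. Then
$$u'=-(A-pI)u,\qquad u^*u'=0,\qquad \int_0^1p\,dt=a.$$
The eigenvalues of $A$ lie in $(0,\tau)$, so $\|u'\|^2=u^*A^2u-p^2<\tau p-p^2$. Integration gives
$$\int_0^1\|u'\|^2dt<a(\tau-a).$$

The isoholonomic inequality [10], [11] bounds this integral below by $\theta(2\pi-\theta)$. We include a short verification. Since $u(1)=\exp(\mathrm i\theta)u(0)$, we can expand $u=\sum_{j\in\mathbb Z}c_j\exp(\mathrm i\nu_jt)$ with $\nu_j=\theta+2\pi j$. Parseval's identity gives $\sum\|c_j\|^2=1$ and $\sum\nu_j\|c_j\|^2=0$. Therefore
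$$\int_0^1\|u'\|^2dt-\theta(2\pi-\theta)=\sum_j(\nu_j-\theta)(\nu_j-\theta+2\pi)\|c_j\|^2=4\pi^2\sum_jj(j+1)\|c_j\|^2\ge0.$$

**Step 2 (Construct two elementary transitions).** Let $\mathcal S$ be the set of time-one transition matrices, of any size, of systems $x'=-A(t)x$ with $A$ smooth and positive semidefinite on $[0,1]$. After a reparametrization, we may assume that $A$ vanishes near both endpoints. Thus $\mathcal S$ is closed under products, direct sums and orthogonal conjugation. It contains the *diagonal contractions*, that is, the diagonal matrices with diagonal entries in $(0,1]$.

Adding $\epsilon I$ to $A$, rescaling the period and applying Lemma 1 shows the following: if $Y\in\mathcal S$ has size $m$ and $\epsilon>0$, then $\exp(-\epsilon)Y$ is the monodromy of some $\chi_e$.

For a skew matrix $\Omega$ and a vector $w$, the choice $A(t)=\exp(t\Omega)ww^\top\exp(-t\Omega)$ shows that $\exp(\Omega)\exp(-B)\in\mathcal S$, where $B=\Omega+ww^\top$. We use two instances, with $a,b>0$ and $\theta\in(0,\pi]$.

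**(T1)** For $\Omega=\pi J$, the characteristic polynomial of $B$ is $z^2-\|w\|^2z+\pi^2$. Hence $\mathcal S$ contains a $2\times2$ matrix with eigenvalues $\exp(-a\pm\mathrm i\theta)$ whenever $a^2=\theta(2\pi-\theta)$. It also contains one with eigenvalues $-\exp(-a)$ and $-\exp(-b)$ whenever $ab=\pi^2$.

**(T2)** For $\Omega=2\pi J\oplus0$, the characteristic polynomial of $B$ is $z^3-\|w\|^2z^2+4\pi^2z-4\pi^2w_3^2$. Suppose that $a^2+2ab=\theta(4\pi-\theta)$. Put $\nu=2\pi-\theta$, so that $a^2+\nu^2+2ab=4\pi^2$. We can choose $w$ with
$$\|w\|^2=2a+b,\qquad w_3^2=\frac{b(a^2+\nu^2)}{4\pi^2}<b.$$
The roots are then $a\pm\mathrm i\nu$ and $b$. Hence $\mathcal S$ contains a $3\times3$ matrix with eigenvalues $\exp(-a\pm\mathrm i\theta)$ and $\exp(-b)$.

Taking the direct sum of the first matrix in (T1) with an identity matrix, and letting $\epsilon\to0$, proves the sharpness statement in (i).

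**Step 3 (Prescribe all blocks but one).** Condition (9) implies $a_i\tau>2\pi m^2\theta_i$. These strict inequalities persist when every $a_i$ is reduced by a small $\epsilon$. By Step 2, it suffices to find an element of $\mathcal S$ with the modified spectrum, for which we keep the same notation. Put $a_*=\max_ia_i\ge\tau/m$. Then
$$a_ia_*>2\pi m\,\theta_i\quad\text{for all }i. \tag{15}$$

Divide the list into single positive numbers, non-real conjugate pairs and pairs of negative numbers. This is possible because the product is positive. Assign to these blocks mutually orthogonal coordinate lines and planes. Let $\mathcal E_*$ be the subspace of a block in which $a_*$ occurs, let $u$ be its last coordinate vector, and put $b=a_*/m$.

Consider a pair with plane $\mathcal E\ne\mathcal E_*$, angle $\theta$ and smaller exponent $a'$. By (15), $2a'b>4\pi\theta$, so $a^2+2ab=\theta(4\pi-\theta)$ for some $a\in(0,a')$. Apply (T2) on $\mathcal E\oplus\mathbb Ru$, and the identity on its orthogonal complement. By the real Schur decomposition, we may arrange that $\mathcal E$ is invariant and carries the eigenvalues $\exp(-a\pm\mathrm i\theta)$, with a triangular restriction if $\theta=\pi$. Multiplication by a diagonal contraction on $\mathcal E$, scalar if $\theta<\pi$, gives the prescribed pair. For a single positive number outside $\mathcal E_*$, use a diagonal contraction on its line.

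The product of these matrices preserves $\mathcal E_*^\perp$, acts block diagonally there, and has the prescribed eigenvalues on it. On the quotient $\mathbb R^m/\mathcal E_*^\perp\cong\mathcal E_*$, it induces $\exp(-c)$ or $\operatorname{diag}(1,\exp(-c))$. Here $c$ is $b$ times the number of pairs treated, so $c\le a_*/2$.

**Step 4 (Prescribe the last block).** We multiply by an element of $\mathcal S$ that acts only on $\mathcal E_*$.

- If the block is a single positive number, use $\exp(c-a_*)$.
- If it is a negative pair with exponents $a'\le a_*$, then $a'(a_*-c)>\pi^2$ by (15). Use (T1) in triangular form, multiplied by a diagonal contraction so that its diagonal is $(-\exp(-a'),-\exp(c-a_*))$.
- If it is a non-real pair with angle $\theta$, then either $m\ge4$, or $m=3$ and $c=0$. In both cases, (15) gives $(a_*-c)^2>2\pi\theta$. First use $\operatorname{diag}(\exp(-c),1)$ to make the induced map scalar. Then use (T1), multiplied by a scalar contraction so that its eigenvalues are $\exp(c-a_*\pm\mathrm i\theta)$.

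The resulting block triangular matrix has the prescribed spectrum. If the original multipliers are distinct, they determine the similarity class of the monodromy, and the last assertion follows from Proposition 1. ∎
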